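# A Short Proof of the Statistical Guarantee for Differentially Private Gradient EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ding, Hu, Xie, Pan and Xu gave a Differentially Private (DP) Gradient Expectation Maximization (EM) algorithm with estimation error $\tilde O(d\sqrt{\tau}/\sqrt{n\epsilon})$, where $\tau$ bounds the second moment of each coordinate of the gradient. Their analysis, like later analyses of the same gradient estimator, rests on a PAC-Bayesian argument. We give an elementary proof, about one page long, for the same algorithm under the same assumptions. One exponential moment, taken at the scale of the privacy noise, controls the truncation bias, the sampling error and the noise together. The population contraction follows from Thales' theorem. The proof gives explicit constants and applies to every truncation scale.

## 1 Introduction

The EM algorithm is a standard tool for fitting models with latent variables. Balakrishnan et al. (2017) showed that its gradient variant, started near the true parameter, converges geometrically up to a statistical error. When the samples are sensitive, one also asks for Differential Privacy (Dwork et al., 2006). This is hard to arrange because the gradients are unbounded even in the simplest mixture models.

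Wang et al. (2020a), cited below as [W], solved this problem by passing each gradient coordinate through a smoothed truncation and adding Gaussian noise. Their main result, Theorem 5 of [W], says that with high probability the iterates stay near the true parameter and reach error $\tilde O(d\sqrt\tau/\sqrt{n\epsilon})$. The analysis uses the variational formula for the Kullback–Leibler divergence, a separate tail bound for the noise, and a convergence theorem from convex optimization. It is natural to ask **whether the guarantee can be proved directly, without changing the algorithm or strengthening the assumptions.**

We show that it can. Specifically:

- We prove the guarantee from two short lemmas. The first needs only Jensen's inequality, Markov's inequality and $e^z\le 1+z+z^2$ on $[-1,1]$. The second compares two tangent planes on a sphere. The whole argument, including privacy, is Appendix A.1, and it uses no result of [W].
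- We make explicit the factors suppressed in [W]. The algorithm there specifies its truncation scale in two incompatible ways. We treat both, and show that for each our sample size has the best possible power of $\log(1/\zeta)$, where $\zeta$ is the failure probability.

## 2 Related Work

Park et al. (2017) proposed a private EM algorithm without a statistical guarantee. After [W], Zhang and Zhang (2021) obtained faster rates under additional conditions on the statistical and truncation errors. Their theorem does not cover gradients with only two moments.

The estimator in [W] comes from Catoni and Giulini (2017) and Holland (2019), and Wang et al. (2020b) made it private. Hu et al. (2022) and Kamath et al. (2022, Appendix B.5) analyze it at a general scale, both following Holland's PAC-Bayesian argument. The shortest analyses we know concern a different estimator, based on hard truncation (Tao et al., 2022; Zhao et al., 2024). They bound three terms separately: the bias, the sampling error, by a Bernstein-type inequality, and the noise. Our Lemma 1 covers smoothed truncation and coordinatewise clipping without this decomposition.

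Several of our ingredients are known. Bounding the exponential moment of a truncated variable by a quadratic is the method of Catoni (2012). Azize et al. (2025) treat data and privacy noise jointly, for Bernoulli sums with Laplace noise. Sample splitting followed by a contraction argument is due to Balakrishnan et al. (2017). Our proof of Lemma 2 is a geometric form of the parallelogram argument of Wachsmuth and Wachsmuth (2022, Lemma 2.1), without their localization and subdivision steps. The privacy proof is the usual Gaussian likelihood-ratio calculation (Dwork and Roth, 2014). Our contribution is the resulting direct proof, in particular the choice of exponent in Lemma 1.

## 3 Preliminaries

Let $(Y,Z)$ have density $f_{\beta^*}$ from a family $\{f_\beta:\beta\in\Omega\subseteq\mathbb R^d\}$. We observe i.i.d. copies $y_1,\dots,y_n$ of $Y$, while $Z$ is latent. Put
$$q_i(\beta;\beta')=\mathbb E_{\beta'}[\log f_\beta(y_i,Z)\mid Y=y_i],\qquad Q(\beta;\beta')=\mathbb E\,q_i(\beta;\beta').$$
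Gradients act on the first argument and, as in [W], $\mathbb E\nabla q_i=\nabla Q$. We write $\|\cdot\|$ for the Euclidean norm. Let $\mathcal B=\{\beta:\|\beta-\beta^*\|\le R\}\subseteq\Omega$ with $R>0$. In [W], $R=\kappa\|\beta^*\|$ for some $\kappa\in(0,1)$.

**Assumption 1** ([W]). There are constants $0\le\gamma<v\le\mu$ and $\tau>0$ such that the following hold for all $\beta,\beta'\in\mathcal B$.

1. *Self-consistency:* $\beta^*$ maximizes $Q(\cdot;\beta^*)$.
2. *Smoothness and strong concavity:*
$$-\tfrac\mu2\|\beta'-\beta\|^2\le Q(\beta';\beta^*)-Q(\beta;\beta^*)-\langle\nabla Q(\beta;\beta^*),\beta'-\beta\rangle\le-\tfrac v2\|\beta'-\beta\|^2 .$$
3. *Gradient stability:* $\|\nabla Q(\beta;\beta)-\nabla Q(\beta;\beta^*)\|\le\gamma\|\beta-\beta^*\|$.
4. *Second moments:* $\mathbb E(\nabla_jq_i(\beta;\beta))^2\le\tau$ for every $j\in[d]$.

The step size and the contraction factor are
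$$\eta=\frac2{\mu+v},\qquad \rho=1-\eta(v-\gamma)\in[0,1).$$

**Definition 1** (Differential Privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record.

We take $0<\epsilon<1$ and use the usual convention $0<\delta,\zeta\le1/e$, so that $\log(1/\delta),\log(1/\zeta)\ge1$. Let $\tilde\epsilon=\sqrt{\log(1/\delta)+\epsilon}-\sqrt{\log(1/\delta)}$. Then
$$\tilde\epsilon^2+2\tilde\epsilon\sqrt{\log(1/\delta)}=\epsilon,\qquad\text{so}\qquad \frac{\epsilon}{3\sqrt{\log(1/\delta)}}\le\tilde\epsilon<1. \tag{1}$$

## 4 Main Method

### 4.1 Main Difficulty

The gradient estimator is biased and is defined by a Gaussian integral, yet we need an exponential tail bound from two moments. Earlier proofs view the Gaussian measure as a posterior distribution and pay for its divergence from a prior. That gives a bound for all posteriors at once. The algorithm uses only one fixed measure, for which Jensen's inequality suffices.

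Moreover, privacy forces the noise level $\sigma$ to exceed the contribution of any single sample. If we measure the error in units of $\sigma$, every sample contributes at most $1$, so a quadratic bound on the exponential applies. The noise then contributes exactly a factor $e^{1/2}$.

A second difficulty is that Assumption 1 holds only on $\mathcal B$. The contraction theorem that [W] takes from Nesterov (2004) is proved for functions on all of $\mathbb R^d$. We give an argument that never leaves $\mathcal B$.

### 4.2 Our Method

We first recall the estimator. Let
$$\phi(u)=\begin{cases}u-u^3/6,&|u|\le\sqrt2,\\ \frac{2\sqrt2}{3}\operatorname{sign}(u),&|u|>\sqrt2,\end{cases}\qquad\quad \psi(u)=\mathbb E\,\phi(Wu),$$
where $W\sim\mathcal N(1,1/\sqrt L)$ and $L=\log(d/\zeta)\ge1$. The closed formula for $\psi$ in [W] is needed only for computation. We use just the following facts:
$$|\phi(u)|\le\min\{\tfrac{2\sqrt2}3,|u|\},\qquad |\phi(u)-u|\le u^2,\qquad \mathbb EW=1,\qquad \mathbb EW^2\le2. \tag{2}$$
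For the second, note that $|\phi(u)-u|$ equals $|u|^3/6$ when $|u|\le\sqrt2$ and is at most $|u|$ otherwise.

**Lemma 1.** *Let $x_1,\dots,x_m$ be i.i.d. copies of a real random variable $x$ with $\mathbb Ex^2\le\tau$. Let $s>0$ and $\sigma\ge s/m$, and put*
$$g=\frac sm\sum_{i=1}^m\psi(x_i/s)+\xi,$$
*where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of the samples. Then for every $\ell>0$,*
$$\mathbb P\big(|g-\mathbb Ex|>4\tau/s+\sigma\ell\big)\le4e^{-\ell}.$$

**Lemma 2.** *Under Assumption 1, every $\beta\in\mathcal B$ satisfies*
$$\|\beta+\eta\nabla Q(\beta;\beta)-\beta^*\|\le\rho\|\beta-\beta^*\|.$$

The following is Algorithm 2 of [W], with $s$ and $\sigma$ left free for now. As in [W], we write $n=mT$. Discarding leftover samples costs at most a factor $2$ in $n$.

> **Algorithm 1** (DP Gradient EM, [W]).
> Split the indices $1,\dots,n$ into batches $I_1,\dots,I_T$ of size $m$. Starting from a fixed $\beta^0$, for $t=1,\dots,T$ compute
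> $$g^t_j=\frac sm\sum_{i\in I_t}\psi\Big(\frac{\nabla_jq_i(\beta^{t-1};\beta^{t-1})}{s}\Big)+\xi^t_j\quad(j\in[d]),\qquad \beta^t=\beta^{t-1}+\eta g^t,$$
> where the $\xi_j^t\sim\mathcal N(0,\sigma^2)$ are drawn independently.

**Theorem 1** (Privacy guarantee). *If $\sigma\ge\frac{4s\sqrt d}{3m\tilde\epsilon}$, then Algorithm 1 is $(\epsilon,\delta)$-DP.*

Since $\tilde\epsilon<1$, this condition implies $\sigma\ge s/m$, which is all that the statistical analysis needs.

**Theorem 2.** *Suppose that Assumption 1 holds, $\beta^0\in\mathcal B$, $\sigma\ge s/m$, and*
$$r:=\frac{\sqrt d}{v-\gamma}\Big(\frac{4\tau}s+\sigma\log\frac{4dT}\zeta\Big)\le R.$$
*Then with probability at least $1-\zeta$, for all $0\le t\le T$,*
$$\|\beta^t-\beta^*\|\le\rho^tR+(1-\rho^t)r\le R. \tag{3}$$

It remains to insert the parameters of [W]. Consider the two scales
$$\text{(A)}\quad s=\frac{\sqrt{m\tau\tilde\epsilon}}{2\sqrt L},\qquad\qquad\text{(B)}\quad s=\frac{\sqrt{m\tau\tilde\epsilon}}{2L},$$
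and any noise level with
$$\frac{16s^2d}{9m^2\tilde\epsilon^2}\le\sigma^2\le\frac{4d\tau}{9mL\tilde\epsilon}. \tag{4}$$
Line 3 of the algorithm in [W] sets $\sigma^2$ equal to both ends of (4), which forces (A), whereas line 1 prints (B). The next theorem covers both readings. Put $K=1$ in case (A) and $K=\max\{1,L/d\}$ in case (B).

**Theorem 3** (Theorem 5 of [W], in explicit form). *Suppose that Assumption 1 holds and $\beta^0\in\mathcal B$. With scale (A) or (B) and noise level (4), Algorithm 1 is $(\epsilon,\delta)$-DP. If*
$$n\ge25\log^2(11T)\,\frac{Kd^2\tau TL}{(v-\gamma)^2R^2\tilde\epsilon}, \tag{5}$$
*then with probability at least $1-\zeta$ all iterates lie in $\mathcal B$. If also $T\ge\frac{\mu+v}{2(v-\gamma)}\log n$, then on the same event*
$$\|\beta^T-\beta^*\|\le6\log(11T)\,\frac d{v-\gamma}\sqrt{\frac{K\tau TL}{n\tilde\epsilon}}. \tag{6}$$
*In particular, for $T=\lceil\frac{\mu+v}{2(v-\gamma)}\log n\rceil$,*
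$$\|\beta^T-\beta^*\|\le\tilde O\bigg(\sqrt{\frac{\mu+v}{(v-\gamma)^3}}\;\frac{d\,\sqrt[4]{\log(1/\delta)}\,\log(1/\zeta)\sqrt\tau}{\sqrt{n\epsilon}}\bigg), \tag{7}$$
*where $\tilde O$ hides only absolute constants and powers of $\log n$ and $\log d$.*

**Remark 1.** Theorem 2 also allows a better scale. Put $\Lambda=\log(4dT/\zeta)$, take $s=(m\tau\tilde\epsilon/(\sqrt d\,\Lambda))^{1/2}$, and use the smallest $\sigma$ allowed by Theorem 1. Then
$$r=\frac{16\,d^{3/4}}{3(v-\gamma)}\sqrt{\frac{\tau T\Lambda}{n\tilde\epsilon}},$$
so $d$ improves to $d^{3/4}$ in (7). Kamath et al. (2022) obtained this dependence on $d$ for mean estimation.

**Comparing with Previous Results.** Theorem 5 of [W] assumes $\|\beta^0-\beta^*\|\le R/2$ and
$$n\ge\tilde\Omega\bigg(\frac{d^2\tau T\sqrt{\log(1/\delta)}\,\log(1/\zeta)}{(v-\gamma)^2R^2\epsilon}\bigg). \tag{8}$$
It concludes that the iterates stay in $\mathcal B$ and satisfy (7) with a prefactor $R$. Its notation hides $\log d$, $\log n$ and unspecified other factors. Theorem 3 allows any initial point in $\mathcal B$, and in case (A) it improves $\log(1/\zeta)$ in (7) to its square root. Two factors need comment.

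*The factor $K$.* By (1), condition (5) is condition (8) whenever $K=1$. This always holds in case (A), and it holds in case (B) unless $\zeta<de^{-d}$. In that remaining range, $K$ has to be counted among the factors hidden in [W]. Indeed, for $d=1$ the product $KL$ equals $L^a$, with $a=1$ in case (A) and $a=2$ in case (B), and the theorem is false with any smaller power.

**Proposition 1.** *Fix $\epsilon,\delta$ and $0<c<a$. There are one-dimensional instances of Assumption 1, indexed by $\zeta\to0$, with $\beta^0=\beta^*$ and $n/T\asymp L^c\tau/((v-\gamma)^2R^2)$, for which $\mathbb P(\beta^1\in\mathcal B)\to0$. In these instances $n/T$ is polynomial in $L$.*

The proof in [W] misses this effect because it applies Holland's bound at a scale other than the one for which it is stated.

*The prefactor $R$.* For $R\ge1$, (7) implies the bound in [W]. For constant $R$, which is how Remark 1 of [W] treats it, the two agree. The prefactor cannot hold uniformly as $R\to0$. The change of units $\beta\mapsto c\beta$ multiplies $R$ and the error by $c$, and multiplies $\mu,v,\gamma,\tau$ by $c^{-2}$. It therefore preserves (8), but multiplies the bound with the prefactor by $c^2$. Letting $c\to0$ would give $\mathbb P(\beta^T=\beta^*)\ge1-\zeta$, although $\beta^T$ has a density.

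## 5 Implications for Some Specific Models

The applications in [W] obtain $\tau$ through sub-exponential norms. Direct moment bounds are shorter. Below, $Z$ is a uniform sign, $x\sim\mathcal N(0,I_d)$, and $V$ has independent $\mathcal N(0,\sigma_0^2)$ coordinates, all mutually independent. We normalize the gradients as in [W], and $\omega\in[-1,1]$ denotes a data-dependent weight.

**Gaussian Mixture Model (GMM).** Here $y=Z\beta^*+V$ and $\nabla q(\beta;\beta)=\omega y-\beta$.

**Mixture of Regressions Model (MRM).** Here $y=Z\langle\beta^*,x\rangle+V$ and $\nabla q(\beta;\beta)=(\omega y-\langle\beta,x\rangle)x$.

**Linear Regression with Missing Covariates (RMC).** Here $y=\langle\beta^*,x\rangle+V$, and an independent mask $z\in\{0,1\}^d$ marks the observed coordinates. With $\odot$ the coordinatewise product, put $w=y-\langle\beta,z\odot x\rangle$ and $b=\sigma_0^2+\|(1-z)\odot\beta\|^2$. Expanding the gradient in [W] gives
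$$\nabla_jq(\beta;\beta)=z_j\,\frac{\sigma_0^2}{b}\,wx_j+(1-z_j)\,\beta_j\Big(\frac{w^2}{b}-1\Big).$$

**Lemma 3.** *Let $R\le\|\beta^*\|$ and $M^2=\|\beta^*\|^2+\sigma_0^2$. Item 4 of Assumption 1 holds with $\tau=9M^2$ for GMM, $\tau=27M^2$ for MRM, and $\tau=52M^6/\sigma_0^4$ for RMC.*

Items 1–3 do not involve privacy, and Balakrishnan et al. (2017) give conditions for them in these models. Whenever they hold, $n$ satisfies (5), and the model parameters are of constant order, Theorem 3 gives error $\tilde O(d/\sqrt{n\epsilon})$ in all three models. The bounds in [W] for MRM and RMC have $d^{3/2}$ in place of $d$.

## 6 Conclusion

The statistical guarantee for DP Gradient EM follows from one exponential moment, one geometric observation and an induction. The smoothing enters only through $\mathbb EW$ and $\mathbb EW^2$. In particular, the proof applies unchanged when $W=1$ and $\phi$ clips to $[-2\sqrt2/3,\,2\sqrt2/3]$.

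Two questions remain. Our argument needs a fresh batch in every round, and we do not know an equally short proof when samples are reused. It also takes a good initial point as given, and does not address how to find one privately.

## Appendix A Omitted Proofs

### A.1 The Main Theorem

**Proof of Lemma 1.** Let $\lambda=\pm s/(m\sigma)$, so that $|\lambda|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$, (2) gives, for every real $u$,
$$e^{\lambda\phi(u)}\le1+\lambda\phi(u)+\lambda^2u^2\le1+\lambda u+2|\lambda|u^2 .$$
Take $u=Wx/s$ with $W$ independent of $x$. By Jensen's inequality in $W$,
$$\mathbb Ee^{\lambda\psi(x/s)}\le\mathbb Ee^{\lambda\phi(Wx/s)}\le\exp\Big(\frac{\lambda\,\mathbb Ex}s+\frac{4|\lambda|\tau}{s^2}\Big).$$
Now $\pm g/\sigma=\sum_i\lambda\psi(x_i/s)\pm\xi/\sigma$ is a sum of independent terms, so
$$\mathbb Ee^{\pm(g-\mathbb Ex)/\sigma}\le\exp\Big(\frac{4\tau}{s\sigma}+\frac12\Big).$$
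Markov's inequality for the two signs bounds the probability by $2e^{1/2-\ell}\le4e^{-\ell}$. ∎

**Proof of Lemma 2.** Translate so that $\beta^*=0$, and put
$$h(z)=\tfrac12\|z\|^2+\eta\big(Q(z;0)-Q(0;0)\big),\qquad\theta=1-\eta v=\eta\mu-1 .$$
By item 2 of Assumption 1, $h(z)$ differs from its affine approximation at $z'$ by at most $\frac\theta2\|z-z'\|^2$, for all $z,z'\in\mathcal B$. By item 1, the approximation at $0$ is the zero function. Hence the approximation $H$ at $\beta$ satisfies
$$|H(z)|\le|h(z)|+|h(z)-H(z)|\le\tfrac\theta2\big(\|z\|^2+\|z-\beta\|^2\big),\qquad z\in\mathcal B .$$
The sphere with diameter $[0,\beta]$ lies in $\mathcal B$. On it, $z\perp z-\beta$ by Thales' theorem, so the right side equals $\frac\theta2\|\beta\|^2$. The maximum and minimum of the affine function $H$ on this sphere differ by $\|\nabla h(\beta)\|\,\|\beta\|$. Therefore
$$\|\beta+\eta\nabla Q(\beta;0)\|=\|\nabla h(\beta)\|\le\theta\|\beta\|,$$
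which is also clear when $\beta=0$. By item 3, replacing $\nabla Q(\beta;0)$ by $\nabla Q(\beta;\beta)$ adds at most $\eta\gamma\|\beta\|$, and $\theta+\eta\gamma=\rho$. ∎

**Proof of Theorem 1.** Let $D,D'$ differ in one record of batch $t$. The density of $(g^1,\dots,g^T)$ is a product of conditional Gaussian densities, and only the $t$-th factor differs between $D$ and $D'$. Given $g^1,\dots,g^{t-1}$, let $\alpha\sigma$ be the distance between the two means of $g^t$. By (2),
$$\alpha\le\frac{4\sqrt2\,s\sqrt d}{3m\sigma}\le\sqrt2\,\tilde\epsilon .$$
Under $D$, the log-likelihood ratio is conditionally $\mathcal N(\alpha^2/2,\alpha^2)$. Outside an event of probability at most $\delta$, it is thus at most $\alpha^2/2+\alpha\sqrt{2\log(1/\delta)}\le\epsilon$, by (1). Integrating the densities gives Definition 1 for $(g^1,\dots,g^T)$, which determines the iterates. ∎

**Proof of Theorem 2.** Call round $t$ *bad* if $\beta^{t-1}\in\mathcal B$ and
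$$\|g^t-\nabla Q(\beta^{t-1};\beta^{t-1})\|>(v-\gamma)r .$$
The batch and noise of round $t$ are independent of $\beta^{t-1}$. Condition on $\beta^{t-1}$ and apply Lemma 1 to each of the $d$ coordinates, with $\ell=\log(4dT/\zeta)$. This shows that round $t$ is bad with probability at most $\zeta/T$.

So with probability at least $1-\zeta$ no round is bad. On this event, Lemma 2 and $\eta(v-\gamma)=1-\rho$ give
$$\|\beta^t-\beta^*\|\le\rho\|\beta^{t-1}-\beta^*\|+(1-\rho)r\qquad\text{whenever }\beta^{t-1}\in\mathcal B .$$
Since $\beta^0\in\mathcal B$ and $r\le R$, (3) follows by induction. ∎

**Proof of Theorem 3.** The lower bound in (4) gives privacy by Theorem 1, and also $\sigma\ge s/m$. Write the right side of (6) as $6E$, so that (5) reads $5E\le R$. With $u=\sqrt{KdL\tau/(m\tilde\epsilon)}$, both scales satisfy
$$\frac{4\tau}s\le8u,\qquad\sigma\log\frac{4dT}\zeta\le\sigma L\log(11T)\le\tfrac23u\log(11T).$$
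As $\log(11T)>2$, we get $r\le5E\le R$. Theorem 2 then shows that, with probability at least $1-\zeta$, all iterates lie in $\mathcal B$ and $\|\beta^T-\beta^*\|\le\rho^TR+5E$.

The lower bound on $T$ gives $\rho^T\le1/n$. Lemma 2 at a boundary point $\beta$ of $\mathcal B$ gives $(v-\gamma)R\le\|\nabla Q(\beta;\beta)\|$, which is at most $\sqrt{d\tau}$ by item 4. Thus
$$\rho^TR\le\frac{\sqrt{d\tau}}{(v-\gamma)n}\le E,$$
proving (6). Finally, (7) follows from (1), $K\le L\le(1+\log d)\log(1/\zeta)$ and $T\le n$. ∎

### A.2 The Remaining Statements

Neither proof below is used for the main theorem.

**Proof of Proposition 1.** Let $p=1/L$. Take a constant latent variable and $Y\sim\mathrm{Poisson}(pe^{\beta-1})$, with $\beta^*=\beta^0=1$ and $R=1/2$. Then $\nabla q(\beta;\beta)=y-pe^{\beta-1}$, and Assumption 1 holds with
$$\gamma=0,\qquad v=pe^{-1/2},\qquad\mu=pe^{1/2},\qquad\tau=2p .$$
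Take $m=\lceil L^{1+c}\rceil$. Then $s\asymp L^{(c-a)/2}$, so $s\to0$ and $p/s\to0$. By (4), $\sigma/p=O(m^{-1/2})\to0$.

By (2), $|\psi(u)-u|\le2u^2$. So the term $s\psi((y_i-p)/s)$ is within $2p^2/s$ of $-p$ when $y_i=0$. It is always within $s+p$ of $-p$, and $\mathbb P(y_i\ne0)\le p$. Hence
$$\mathbb E|g^1+p|\le2p^2/s+p(s+p)+\sigma=o(p).$$
Since $\eta=1/(p\cosh\frac12)$, we get $\beta^1-\beta^*\to-1/\cosh\frac12<-R$ in probability. ∎

**Proof of Lemma 3.** On $\mathcal B$ we have $\|\beta\|\le2M$. By Cauchy–Schwarz, any two centered Gaussian variables satisfy $\mathbb EU_1^2U_2^2\le3\,\mathbb EU_1^2\,\mathbb EU_2^2$.

For GMM, $|\nabla_jq|\le|y_j|+|\beta_j|$, whose root mean square is at most $3M$.

For MRM, $y\sim\mathcal N(0,M^2)$ and $|\nabla_jq|\le|x_jy|+|x_j\langle\beta,x\rangle|$, whose root mean square is at most $3\sqrt3M$.

For RMC, condition on $z$. Then $w$ is a centered Gaussian with variance
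$$\sigma_0^2+\|z\odot(\beta^*-\beta)\|^2+\|(1-z)\odot\beta^*\|^2\le2M^2 .$$
Since $b\ge\sigma_0^2$, the second moment of $\nabla_jq$ is at most $6M^2$ if $z_j=1$, and at most $4M^2(12M^4/\sigma_0^4+1)$ if $z_j=0$. Both are at most $52M^6/\sigma_0^4$. ∎

## References

Azize A, Wu Y, Honda J, Orabona F, Ito S, Basu D (2025) Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613

Balakrishnan S, Wainwright MJ, Yu B (2017) Statistical guarantees for the EM algorithm: from population to sample-based analysis. Annals of Statistics 45(1):77–120

Catoni O (2012) Challenging the empirical mean and empirical variance: a deviation study. Annales de l'IHP Probabilités et Statistiques 48(4):1148–1185

Catoni O, Giulini I (2017) Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747

Dwork C, McSherry F, Nissim K, Smith A (2006) Calibrating noise to sensitivity in private data analysis. TCC

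Dwork C, Roth A (2014) The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9(3–4):211–407

Holland MJ (2019) Robust descent using smoothed multiplicative noise. AISTATS. arXiv:1810.06207

Hu L, Ni S, Xiao H, Wang D (2022) High dimensional differentially private stochastic optimization with heavy-tailed data. PODS. arXiv:2107.11136

Kamath G, Liu X, Zhang H (2022) Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML. arXiv:2106.01336

Nesterov Y (2004) Introductory Lectures on Convex Optimization. Kluwer

Park M, Foulds J, Chaudhuri K, Welling M (2017) DP-EM: differentially private expectation maximization. AISTATS, PMLR 54:896–904

Tao Y, Wu Y, Zhao P, Wang D (2022) Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS. arXiv:2106.02575

Wachsmuth D, Wachsmuth G (2022) A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282

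[W] Wang D, Ding J, Hu L, Xie Z, Pan M, Xu J (2020a) Differentially private expectation maximization algorithm with statistical guarantees. arXiv:2010.13520

Wang D, Xiao H, Devadas S, Xu J (2020b) On differentially private stochastic convex optimization with heavy-tailed data. ICML. arXiv:2010.11082

Zhang Z, Zhang L (2021) High-dimensional differentially-private EM algorithm: methods and near-optimal statistical guarantees. arXiv:2104.00245

Zhao P, Wu J, Liu Z, Wang C, Fan R, Li Q (2024) Differential private stochastic optimization with heavy-tailed data: towards optimal rates. arXiv:2408.09891
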